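# Random feedback needs about one neuron per path for distribution-free error correction in deep tanh networks

Claude

*Autonomous unpublished manuscript*

**Feedback alignment trains a network through fixed random feedback weights, and it is thought to need spare forward capacity. Here we determine how much, under a worst-case criterion that backpropagation always meets. Take a generic tanh target with $L$ hidden layers of $k$ neurons and $p\le k-2$ outputs, and a student that computes it exactly while receiving at least $k+1$ irrelevant inputs. We ask that learning repair small weight perturbations, to first order, with a total squared error bounded uniformly over training sets. Backpropagation needs $k$ neurons per layer. With random layer-by-layer feedback, one neuron for every path from a layer to the outputs is sufficient, which makes $pk^L$ in the first layer. A fraction $1-2p/k$ of this number is necessary, and for one output the count is exact. If errors are sent directly to each layer and $L\ge2$, no width suffices. Finally, if every layer receives enough irrelevant inputs, $k>2p$, and the first layer has fewer than $p(k-2p)^L$ neurons, there is an input distribution on which layer-by-layer random feedback almost never converges to a zero-error network within a prescribed weight bound.**

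Backpropagation (backprop) sends errors through an exact copy of the forward weights, which neurons are not thought to possess [1,2]. Lillicrap et al. [3] discovered that fixed random feedback can often replace this copy, because the forward weights adapt to it. Their algorithm, feedback alignment, and its direct variant [4] train many networks well, but fall behind backprop on harder problems [5].

The original study suggested a reason. The forward weights must solve the task and also accommodate the feedback, so the network needs redundancy (ref. 3, Supplementary Note 9). Experiments with bottlenecks support this idea [6], but theory has not measured the redundancy required in deep nonlinear networks. In linear networks with one hidden layer, a width equal to the rank of the target is enough [7,8]. Nonlinear convergence results cover very wide shallow networks on a fixed training set [9], or special separable data [10].

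The closest analysis is that of Refinetti et al. [11], for one hidden layer and one output. They found that sigmoidal students need no spare neurons, whereas rectified students need enough feedback weights of the right sign. Chu and Bacho [12] related local stability to alignment, and observed that solutions found by backprop can repel feedback alignment.

Here we find the required redundancy for tanh networks of every depth, under a distribution-free criterion. The case of one layer and one output turns out to be exceptional. In general, each neuron of the target must be copied roughly once for every route by which it affects an output. The required width therefore grows in proportion to the number of outputs and exponentially with depth.

## Results

**A test of error correction that backprop always passes.** The target $f$ is a tanh network with generic weights, $k$ inputs, $L$ hidden layers of width $k$, and $p\le k-2$ linear outputs. The student is a tanh network with hidden widths $m_l$. It receives the target's inputs and $q$ further inputs that the target ignores. A student is *exact* if it computes $f$.

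Perturb the weights of an exact student slightly, and let learning continue on any correctly labelled training set. We call the student *self-correcting* if, in the linearized dynamics, the total squared error incurred is at most a constant times the squared size of the perturbation. The constant may be arbitrarily large, but it may not depend on the training set (see Methods).

Under backprop every exact student passes, with constant $1/2$. This is the continuous-time form of a familiar bound for the delta rule [13]. In particular, $k$ neurons per layer are enough.

**Random feedback passes with one neuron per path.** The number of paths from layer $l$ of the target to its outputs is

$$n_l=p\,k^{L-l+1}.\tag{1}$$

We first consider the layerwise rule, in which the error passes through a random matrix and a local derivative at each layer. If $m_l=n_l$ for every $l$, then for almost every choice of feedback matrices there is an exact, self-correcting student (Theorem 1). At this solution, random feedback delivers the true gradient up to a positive gain for each neuron.

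**Substantially fewer neurons do not suffice.** Let $q\ge k+1$. For almost every choice of feedback matrices, every exact student that is self-correcting under the layerwise rule satisfies

$$m_l\ \ge\ k^{L-l}\,(kp-2p^2+2)\ \ge\ \Big(1-\frac{2p}{k}\Big)\,n_l\qquad(1\le l\le L)\tag{2}$$

(Theorem 2a). The forward weights are unrestricted and may be chosen with full knowledge of the feedback. For $p=1$ the two bounds coincide. For a target with three hidden layers of 100 neurons and ten outputs, the first layer needs between 8 and 10 million neurons.

If the student's first layer ignores $k$ irrelevant directions, the failure below (2) is a complete stall. Some small perturbation then causes a first-order error on a finite training set, yet produces no first-order change in any synapse (Theorem 2c).

**Direct feedback fails at every width.** In the deep function-fitting experiment of ref. 3, derivatives are used locally and are not passed between layers. Each layer therefore receives a fixed projection of the output error, as in direct feedback alignment [4]. For this rule, with $L\ge2$ and $q\ge k+1$, no exact student is self-correcting (Theorem 2b). This holds for all widths and all feedback matrices, random or not.

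**Narrow networks can fail to converge.** Too little redundancy also affects the full nonlinear dynamics. Suppose that $k>2p$, that some layer has $m_l<p(k-2p)^{L-l+1}$, and that each hidden layer receives enough irrelevant inputs of its own. For $L=1$ this is an ordinary network with extra inputs.

Fix any bound on the weight norm. There is then a single bounded input distribution on which, with probability as close to one as desired over the feedback, every zero-error network within the bound is unstable under the layerwise rule. From almost every initial condition, learning converges to none of them (Theorem 3). On the same distribution, backprop with $k$ neurons per layer converges to zero error from an open set of initial conditions.

**Why paths are what count.** The true sensitivity of the output to a hidden neuron is a sum over downstream paths. Each path contributes a product of activation derivatives, multiplied by a product of forward weights. The neuron's teaching signal is a similar sum with random coefficients.

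We show that products belonging to different paths are linearly independent, and that spare neurons with different tuning cannot substitute for them. Self-correction then forces the copies of a neuron to reproduce all of its path coefficients, up to one shared transformation of the outputs. But $r$ copies supply only $r$ random vectors of coefficients, so $r$ must be close to the number of paths.

## Discussion

These results give a quantitative form to the redundancy hypothesis of ref. 3. A deep network is compact because each neuron serves many downstream computations. To correct errors on every training set, random feedback must give up almost all of this sharing and use as many neurons as the target unrolled into a tree. The results also separate two rules that are often treated as interchangeable. When derivatives are passed between layers the required width is finite, and when they are not, no width is enough.

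The analysis has limits. It concerns exact representations, tanh neurons and worst-case training sets that vary along irrelevant directions. It therefore does not conflict with success on particular data sets [3,9]. Theorem 1 provides a self-correcting solution, but does not show that learning finds it. Theorem 3 gives no useful bound on the number of irrelevant inputs or on the remaining error. The width needed for a prescribed accuracy on typical data remains open.

Several ingredients have precedents. Clark et al. [14] gave each neuron one component per output, using non-negative weights and a broadcast error. Sethares et al. [15] showed that an adaptive filter with a mismatched update can be destabilized by its inputs. Our separation arguments follow those used for diagonal stability of matrices [16,17]. The independence of tanh units underlies classical identifiability theorems [18,19], and we derive the form needed here from a theorem of Ax [20].

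## Methods

**Networks and learning rules.** The student's input is $X=(x,s)\in\mathbb R^k\times\mathbb R^q$. It computes

$$h_0=X,\qquad z_l=W_lh_{l-1}+c_l,\qquad h_l=\tanh z_l,\qquad y=W_{L+1}h_L+c_{L+1}.$$

Supplementary Note 3 shows that an exact student must have the same depth as the target. Put $m_{L+1}=p$, $\varphi=\tanh'$, $D_l=\operatorname{diag}\varphi(z_l)$ and $e=f(x)-y$. All rules have the form

$$\dot W_l=\mathbb E[\delta_lh_{l-1}^T],\qquad \dot c_l=\mathbb E[\delta_l],\qquad \delta_l=F_le,\qquad F_{L+1}=I_p .$$

The hidden layers use the following matrices.

| Rule | $F_l$ |
|---|---|
| Backprop | $D_lW_{l+1}^TF_{l+1}$ |
| Layerwise feedback | $D_lB_lF_{l+1}$ |
| Direct feedback | $D_lB_l$ |

The matrices $B=(B_l)$ are fixed. "Almost every" refers to Lebesgue measure, so it covers Gaussian and uniform feedback.

**Targets.** The target has weights $W_l^*$, biases $c_l^*$ and pre-activations $u_l\in\mathbb R^k$. Throughout, $k\ge p+2$. *Generic* means that every square minor of every $W_l^*$, and of every product $W_{L+1}^*\cdots W_{l+1}^*$, is non-zero. This holds for almost all weights, since it holds for totally positive matrices.

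The target's sensitivities are the $k\times p$ matrices

$$P_l=(\partial f/\partial u_l)^T=\operatorname{diag}\varphi(u_l)\,W_{l+1}^{*T}P_{l+1},\qquad P_{L+1}=I_p .$$

They have rank $p$ at every input.

**Self-correction.** A training set is a finitely supported probability distribution $\rho$ on inputs, labelled by $f$. Let $U(X)e$ be the parameter update prescribed for error $e$ at input $X$. Let $e_v(X)$ be the derivative of the output along a parameter direction $v$. At an exact student, the linearized dynamics are

$$\dot v=-\mathbb E_\rho[U(X)e_v(X)].$$

The student is self-correcting if there is $\Gamma<\infty$ such that, for all $\rho$ and $v(0)$,

$$\int_0^\infty \mathbb E_\rho|e_{v(t)}|^2\,dt\le\Gamma\,|v(0)|^2.\tag{3}$$

Under backprop, $\frac{d}{dt}|v|^2=-2\mathbb E_\rho|e_v|^2$, so $\Gamma=1/2$ works.

## Supplementary Note 1. Analytic results

Note 2 constructs a self-correcting student. Notes 3 and 4 develop the algebra behind the lower bounds. Note 5 applies it to self-correction, and Note 6 to convergence. The target is always generic, with $k\ge p+2$.

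For a matrix $P$ and an index set $H$, we write $P_H$ for the rows of $P$ in $H$. The rows of $B_l$ are written $b_j^T$.

## Supplementary Note 2. One neuron per path is sufficient (Proof #1)

**Theorem 1.** *Let $m_l=n_l$ for every $l$, and let $q\ge0$. For almost every $B$, some exact student is self-correcting under the layerwise rule.*

*Proof.* Since $m_l=km_{l+1}$, we can divide layer $l$ into $k$ groups of $m_{l+1}$ neurons. Let $B_{l,h}$ be the square block of $B_l$ belonging to group $h$. Starting from $\Lambda_{L+1}=E_{L+1}=I_p$ and working downwards, define

$$\lambda_{l,h}=B_{l,h}^{-T}\,\Lambda_{l+1}E_{l+1}\,(\text{column }h\text{ of }W_{l+1}^*).$$

The vector multiplied by $B_{l,h}^{-T}$ is non-zero and depends only on higher feedback matrices. Hence, for almost every $B$, every entry of $\lambda_{l,h}$ is non-zero.

Let $\Lambda_l$ be diagonal, with entries $|\lambda_{l,h}|$ on group $h$. Let $E_l$ be the $m_l\times k$ matrix whose column $h$ is $\operatorname{sign}\lambda_{l,h}$ on group $h$ and zero elsewhere. Set

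$$W_{l+1}=\Lambda_{l+1}^{-1}B_l^T\Lambda_l,\qquad W_1=[E_1W_1^*,\ 0],\qquad c_l=E_lc_l^* .$$

By construction, $W_{l+1}E_l=E_{l+1}W_{l+1}^*$. Since tanh is odd, $z_l=E_lu_l$ in every layer, and the student is exact.

Diagonal matrices commute, so downward induction gives $\delta_l^{\rm BP}=\Lambda_l\delta_l$. Let $\Lambda$ multiply each neuron's incoming parameters by its entry of $\Lambda_l$. Then

$$\frac d{dt}\,v^T\Lambda v=-2\,\mathbb E_\rho|e_v|^2,$$

and (3) holds with $\Gamma=\|\Lambda\|/2$. ∎

## Supplementary Note 3. The layers can be varied independently

In this note and the next, the student is any tanh network with input $x\in\mathbb R^k$. It need not be exact.

For each $l$, consider the real span of $1$ and all layer-$l$ pre-activations of the target and the student, as functions of $x$. Choose a basis consisting of $1$ and the coordinates of a vector $\zeta_l(x)$. For $l\le L$, the map $x\mapsto u_l$ is a local diffeomorphism, so we may take $u_l$ as the first $k$ coordinates. Every layer-$l$ pre-activation is an affine function of $\zeta_l$.

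Two neurons in a layer are in the same *class* if their pre-activations are non-constant and equal up to sign. The *gate* of a class is $\varphi$ of its pre-activation. The constant $1$ counts as one more gate.

**Lemma 1** (cf. ref. 18). *Let $\ell_g$ be finitely many non-constant affine functions, distinct up to sign. Then $\{1,\tanh\ell_g\}$ is linearly independent, and so is $\{1,\varphi(\ell_g)\}$.*

*Proof.* Restrict to a generic line, so that $\pm\ell_g=a_g\tau+c_g$ with $a_g>0$. In a non-trivial relation, choose a participating term with largest $a_g$. No other term shares its pole at $\tau=(i\pi/2-c_g)/a_g$, which is a contradiction. ∎

We use Ax's theorem [20] in the following form. Let $w_1,\dots,w_N$ be real-analytic functions on $\mathbb R^k$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(w,e^w)$ has transcendence degree at least $N+\operatorname{rank}(\partial w/\partial x)$ over $\mathbb R$.

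**Lemma 2.** *Let $\Phi$ be a real polynomial in $x$ and in finitely many functions $\tanh\ell(\zeta_l)$, with each $\ell$ affine. If $\Phi$ vanishes for all $x$ when $\zeta_l=\zeta_l(x)$, then it vanishes when $x,\zeta_1,\zeta_2,\dots$ are independent variables.*

*Proof.* Clearing denominators gives a finite sum $\sum_\alpha c_\alpha(x)e^{\alpha\cdot\zeta}$, with polynomial coefficients and distinct vectors $\alpha$.

Consider the additive group generated, modulo constants, by the coordinates of $x$, all pre-activations, and the functions $\alpha\cdot\zeta(x)$. It is finitely generated and torsion-free. Let $w_1,\dots,w_N$ be a $\mathbb Z$-basis.

The tanh of every pre-activation lies in $\mathbb R(e^w)$. Each $w_i$ is a real combination of $1$, the coordinates of $x$, and such tanh functions. Hence $\mathbb R(w,e^w)\subseteq\mathbb R(x,e^w)$. The Jacobian of $w$ has rank $k$, so Ax's theorem makes the $N+k$ functions $x,e^w$ algebraically independent. The lemma therefore follows once we know that $\alpha\cdot\zeta(x)$ is non-constant for every $\alpha\ne0$.

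We prove this together with the lemma, by induction on the highest layer $n$ involved. The case $n=1$ is clear. Suppose that $\sum_{l\le n}\alpha_l\cdot\zeta_l(x)$ is constant. Write the first term as a function of $x$, and each later term as a combination of $1$ and tanh functions of $\zeta_{l-1}$. By the lemma for $n-1$ layers, the identity holds with independent variables. Only the last term involves $\zeta_{n-1}$, so that term is constant and $\alpha_n=0$. The other $\alpha_l$ vanish by induction. ∎

Two consequences will be used.

- Products containing one gate from each of several layers are linearly independent.
- An exact student has depth $L$. Otherwise the non-constant function $f$ of $\zeta_L$ would equal a function of the variables of a different layer.

## Supplementary Note 4. Counting paths

Let the student have depth $L$. Let $C_{l,h}$ be the set of its neurons in the class of $u_{l,h}$, which we call the *copies* of that target neuron.

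For the layerwise rule, define $\hat F_l$ by the recursion for $F_l$, with the derivative of every neuron that is not a copy replaced by zero. Regarded as a function of independent target variables, $\hat F_l$ depends only on $B$ and on the sets $C_{l,h}$.

Let $N_l$ be the dimension of the span of the rows of $\hat F_l$, as a space of functions. Thus $N_l\le m_l$ and $N_{L+1}=p$. Put

$$S_{l,h}=\operatorname{span}\{b_j^T\hat F_{l+1}:j\in C_{l,h}\},\qquad g_{l,h}=\text{row }h\text{ of }W_{l+1}^{*T}P_{l+1}.$$

Independence of gates gives $N_l=\sum_h\dim S_{l,h}$.

**Lemma 3.** *Almost every $B$ has the following properties, for all choices of disjoint sets $C_{l,h}$ in all layers. First, $\dim S_{l,h}=\min(|C_{l,h}|,N_{l+1})$. Second, for every constant $p\times p$ matrix $T$,*

$$\sum_{h:\ 0\ne g_{l,h}T\in S_{l,h}}\big(N_{l+1}-\dim S_{l,h}\big)\le p^2-1 .$$

*Proof.* There are finitely many choices of sets. Fix one, and fix the higher feedback matrices. The map $b\mapsto b^T\hat F_{l+1}$ is onto a space of dimension $N=N_{l+1}$, which gives the first claim.

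If $r<N$ vectors span a space containing a given non-zero vector, they are dependent modulo that vector. This condition has codimension $N-r$. Different $h$ involve disjoint rows of $B_l$, so for fixed $T$ these codimensions add.

We may normalize $T$ to a sphere of dimension $p^2-1$. If the total codimension exceeds $p^2-1$, the semi-algebraic set of admissible pairs $(T,B_l)$ projects to a null set of matrices $B_l$. ∎

We call such a $B$ *good*. The next lemma shows that other classes cannot help, and that the transformation of the error cannot depend on the input.

**Lemma 4.** *Let $\zeta$ have first coordinates $u_1,\dots,u_n$, where $n\ge p+2$, and put $D=\operatorname{diag}\varphi(u_h)$. Let $M$ have $n$ columns $M_h$, any $p+2$ of them independent. Let $G$ be $n\times p$, with any $p$ rows independent. Let $\psi_g(\zeta)$ be distinct gates, including $\psi_0=1$ and $\psi_h=\varphi(u_h)$ for $1\le h\le n$. Suppose that constant vectors $a_g$ satisfy*

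$$\operatorname{rank}\Big[\sum_g\psi_ga_g,\ MDG\Big]\le p\quad\text{for all }\zeta .$$

*Then there is a constant $t\in\mathbb R^p$ such that $a_h=(Gt)_hM_h$ for $1\le h\le n$. All other $a_g$ are zero.*

*Proof.* If $D$ is replaced by the indicator of a set $I$ of $p$ indices, the columns of $MDG$ span the same space as $\{M_h:h\in I\}$. In particular, $MDG$ has rank $p$ for generic $\zeta$, and its column space then contains $\sum_g\psi_ga_g$.

Fix a non-constant gate $\psi_g$. Call $i\le n$ *admissible* if some direction changes the argument of $\psi_g$ while fixing $u_h$ for all $h\le n$ with $h\neq i$.

Along a line in that direction, the span of $M_i$ and the columns of $MDG$ is constant. Through a generic base point, the gates that vary along the line remain distinct. Lemma 1, applied modulo this span, shows that $a_g$ belongs to it. Thus

$$\operatorname{rank}[a_g,\ M_i,\ MDG]\le p+1 .$$

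By continuity, this persists when $D$ is the indicator of any $p$-set $I$ not containing $i$. Hence $a_g\in\operatorname{span}\{M_h:h\in I\cup\{i\}\}$. Exchanging one element of $I$ at a time, and using the independence of any $p+2$ columns, shows that $a_g$ is a multiple of $M_i$.

If $\psi_g$ is a function of a single $u_i$, then $i$ is admissible. Otherwise at least two indices are admissible, and $a_g=0$. Consequently

$$\sum_g\psi_ga_g=a_0+\sum_{h=1}^n\alpha_h(u_h)M_h,$$

where each $\alpha_h$ tends to zero at infinity.

Now send $u_h\to\infty$ for all $h$ outside a set $I$. With $|I|=p$, we find $a_0\in\operatorname{span}\{M_h:h\in I\}$ for every $I$, so $a_0=0$. With $|I|=p+1$, we find

$$\sum_{h\in I}\gamma_h\,\frac{\alpha_h(u_h)}{\varphi(u_h)}=0,$$

where $\gamma$ is the linear relation among the rows of $G_I$. All its entries are non-zero.

The variables separate, so each ratio $\alpha_h/\varphi(u_h)$ is constant. These constants satisfy every such relation, so they form a vector $Gt$. Lemma 1 now identifies the coefficients $a_g$. ∎

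**Lemma 5.** *Let $H$ be a set of at least $p+2$ target neurons in layer $l$. Suppose that a constant matrix $\Lambda$ satisfies*

$$\operatorname{rank}[\Lambda F_l(x),\ (P_l)_H(x)]\le p\ \text{ on an open set of inputs},\qquad \Lambda F_l\not\equiv0.\tag{4}$$

*(a) Under the layerwise rule, let $B$ be good and let $H$ contain every $h$ with $|C_{l,h}|<N_{l+1}$. Then*

$$N_n\ge kN_{n+1}-(p^2-1)\quad(l\le n<L),\qquad N_L\ge kp-(2p^2-p-1).\tag{5}$$

*(b) Under the direct rule, $l=L$.*

*Proof.* By analyticity and Lemma 2, the minors in (4) vanish when the layers' variables are independent. On a dense open set we can therefore write $\Lambda F_l=(P_l)_HT$, for a $p\times p$ matrix function $T\not\equiv0$.

(a) We remove one layer at a time. Suppose that

$$\Lambda F_n=M(P_n)_IT,\tag{6}$$

where $|I|\ge p+2$, any $p+2$ columns of $M$ are independent, and $T$ depends only on $\zeta_n,\dots,\zeta_L$. Initially $n=l$, $I=H$ and $M$ is the identity.

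Let $G=(W_{n+1}^{*T}P_{n+1})_I$. Any $p$ rows of $G$ are independent when all higher variables are zero, because the target is generic. The same therefore holds for generic values of those variables.

Fix such values and apply Lemma 4 to each column of (6). It shows that $T$ does not depend on $\zeta_n$. Comparing coefficients of the gate $\varphi(u_{n,h})$ also gives

$$\sum_{j\in C_{n,h}}\Lambda_{\cdot j}\,b_j^TF_{n+1}=M_h\,g_{n,h}T .$$

Multiplying by a left inverse of the column $M_h$, we obtain constants $\lambda_j$ with

$$g_{n,h}T=\sum_{j\in C_{n,h}}\lambda_j\,b_j^TF_{n+1}\qquad(h\in I).\tag{7}$$

Stacking these rows gives (6) for layer $n+1$, with the same $T$. The new index set contains all $k$ neurons. The new $M$ consists of the old rows $I$ of $W_{n+1}^{*T}$, and any $p+2$ of its columns are independent. After layer $L$, we conclude that $T$ is a non-zero constant.

Expand (7) in products of gates, and keep only the products made entirely of target gates. The left side is unchanged, and $F_{n+1}$ becomes $\hat F_{n+1}$. Hence $g_{n,h}T\in S_{n,h}$ for all $h\in I$. A neuron of layer $l$ outside $H$ already has $\dim S_{l,h}=N_{l+1}$.

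In layer $L$, at most $p-1$ of the rows $g_{L,h}T$ vanish, because any $p$ columns of $W^*_{L+1}$ are independent. In lower layers none vanishes, because

$$g_{n,h}T=\sum_i (W^*_{n+1})_{ih}\,\varphi(u_{n+1,i})\,g_{n+1,i}T$$

and all the weights are non-zero. Lemma 3 now gives (5), with the vanishing rows in layer $L$ costing at most $p(p-1)$.

(b) Suppose that $l<L$. The first step above applies with $F_{l+1}$ replaced by the identity. It gives (6) for layer $l+1$, with a constant matrix on the left. In Lemma 4 the coefficients of all target gates are then zero. So $GT=0$ and $T=0$, which is a contradiction. ∎

## Supplementary Note 5. About one neuron per path is necessary (Proof #2)

**Theorem 2.** *Let $q\ge k+1$.*

*(a) For good $B$, every exact student that is self-correcting under the layerwise rule satisfies (2).*

*(b) If $L\ge2$, no exact student is self-correcting under the direct rule, for any widths and any $B$.*

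*(c) Suppose that an exact student's first layer ignores a $k$-dimensional subspace of the irrelevant inputs, as it must if $q\ge m_1+k$. Suppose also that either the rule is layerwise, $B$ is good and (2) fails, or the rule is direct and $L\ge2$. Then there are a training set, inside any prescribed neighbourhood of a point $(x_0,0)$, and a perturbation $v$ such that*

$$\mathbb E_\rho|e_v|^2>0\qquad\text{and}\qquad\mathbb E_\rho[Ue_v]=0 .$$

*Proof.* We use two short lemmas.

**Lemma 6.** *If (3) holds, then for every $v$ there is a parameter vector $\eta$ such that $\langle\eta,U(X)e_v(X)\rangle\ge|e_v(X)|^2$ for all $X$.*

For fixed $\rho$, the integral in (3) is a quadratic form $v^TQv$ with $\|Q\|\le\Gamma$. Differentiating it along the dynamics gives

$$\mathbb E_\rho\langle2Qv,Ue_v\rangle=\mathbb E_\rho|e_v|^2 .$$

On any finite set of inputs, the minimax theorem therefore provides one $\eta$, with $|\eta|\le2\Gamma|v|$, that works for every input in the set. Compactness of this ball provides one that works for all inputs.

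**Lemma 7.** *Let $A$ and $P$ be matrices with $p$ columns and equally many rows, with $P$ of rank $p$. If $r^TAP^Tr\ge0$ for all $r$, then $A=PT$ for some $T$.*

Take $r_0\in\ker P^T$ and replace $r$ by $r+\tau r_0$, with $\tau$ arbitrary. This forces $r_0^TAP^Tr=0$ for all $r$. Since $P^T$ is onto, $r_0^TA=0$, which proves the lemma.

*Parts (a) and (b).* Write $W_1=[W^x,W^s]$. Choose $s_0\ne0$ that is not orthogonal to any non-zero row of $W^s$. Since $q\ge k+1$, there are linear maps $\Pi:\mathbb R^q\to\mathbb R^k$ and $\iota:\mathbb R^k\to\mathbb R^q$ with $\Pi s_0=0$ and $\Pi\iota=I$.

Let $v$ change $W^s$ by $W^x(W_1^*)^{-1}\Pi$ and leave all other parameters fixed. This perturbation acts as a displacement of $x$. Since the student is exact,

$$e_v(x,s)=P_1(x)^T\Pi s.\tag{8}$$

Take $\eta$ from Lemma 6, and let $Y$ be its component on $W^s$. Evaluate the inequality at the two inputs $(x,\tau s_0\pm\iota r)$, whose errors are $\pm P_1^Tr$, and let $\tau\to\infty$.

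Every first-layer neuron that depends on $s$ saturates. All activities and derivatives converge exponentially fast to limits that do not depend on $r$ or on the sign. These limits belong to a tanh network on $\mathbb R^k$, obtained by deleting the saturated neurons and absorbing their outputs into the next layer's biases. Let $F_1$ denote its feedback matrix, with zero rows for the deleted neurons.

Add the two inequalities. The terms that do not contain $Y\iota r$ cancel in the limit. This includes the term proportional to $\tau$, because the convergence is exponential. With $\Lambda=(Y\iota)^T$, we obtain

$$r^T\Lambda F_1(x)P_1(x)^Tr\ \ge\ |P_1(x)^Tr|^2\qquad\text{for all }x,r .$$

Hence $\Lambda F_1\not\equiv0$, and Lemma 7 gives (4) for $l=1$, with $H$ the whole layer. Lemma 5b proves (b).

For (a), note that $k\ge p+2$ gives $p^2-1\le(k-1)(p-1)$. So (5) implies

$$N_n-(p-1)\ge k\,\big(N_{n+1}-(p-1)\big)\quad(n<L),\qquad N_L-(p-1)\ge kp-2p^2+2 .$$

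Iterating, and using $m_l\ge N_l$, proves (2).

*Part (c).* Now choose $\iota$ to be an injection into $\ker W^s$, and let $\Pi\iota=I$. Define $v$ as before, so that (8) holds.

Train on equally weighted pairs $(x_i,\pm\iota r_i)$. The two members of a pair produce identical hidden activity and opposite errors. All updates therefore cancel except that of $W^s$, which is proportional to

$$\Big(\sum_i\rho_i\,F_1(x_i)P_1(x_i)^Tr_ir_i^T\Big)\iota^T .$$

Let $\mathcal K$ be the convex cone generated by the matrices $F_1(x)P_1(x)^Trr^T$, for $x$ near $x_0$ and $r$ small. A linear functional that is non-negative on $\mathcal K$ is given by a matrix $\Lambda$ with $r^T\Lambda F_1P_1^Tr\ge0$. By Lemmas 7 and 5, our hypotheses force $\Lambda F_1\equiv0$.

Every such functional thus vanishes on $\mathcal K$, so $\mathcal K$ is a linear subspace. Choose a generator with $P_1(x)^Tr\neq0$. Its negative also lies in $\mathcal K$, which gives a vanishing positive combination that includes this example. ∎

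## Supplementary Note 6. Failure of convergence (Proof #3)

In this note the first layer receives $x$, and each hidden layer also receives its own irrelevant *side inputs* $s$. Their synapses $V$ follow the usual rule, $\dot V=\mathbb E[\delta_ls^T]$.

**Theorem 3.** *Let $k\ge2p+1$, and fix widths with $m_l<p(k-2p)^{L-l+1}$ for some $l$. Fix $R<\infty$, $\varepsilon>0$, and a probability density for $B$. There are finite numbers of side inputs and a compactly supported input distribution, independent of the draw of $B$, for which the following holds with probability at least $1-\varepsilon$.*

*Under the layerwise rule, the linearization at every zero-error network of norm at most $R$ has an eigenvalue with positive real part. The initial conditions from which learning converges to such a network have Lebesgue measure zero.*

For comparison, the target with zero side weights is a zero of the backprop loss, which is analytic. The Łojasiewicz gradient inequality shows that backprop converges to zero error from a neighbourhood of it.

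*Proof.* Write $J_l=\partial y/\partial z_l$. A *pattern* $\pi$ consists of a layer $l$ and finitely many triples $(\rho_i,x_i,s_i)$, with probabilities $\rho_i$ and vectors $s_i\in\mathbb R^{m_l}$. For a student without side inputs, it defines an operator on $m_l\times m_l$ matrices:

$$\mathcal M_\pi V=-\sum_i\rho_i\,F_l(x_i)J_l(x_i)\,V s_is_i^T .$$

**Lemma 8.** *For good $B$ and any exact student of these widths, some $\mathcal M_\pi$ has a positive eigenvalue.*

Since $N_l\le m_l$, some layer satisfies

$$N_l<(k-2p)N_{l+1}.\tag{9}$$

Take the highest such layer, so that $N_{l+1}\ge p$. Let $H=\{h:|C_{l,h}|<N_{l+1}\}$. Every neuron outside $H$ contributes $N_{l+1}$ to $N_l$, so (9) forces $|H|\ge p+2$.

For a class $g$, let $\sigma_g$ be the signed indicator of the student neurons in it. We claim that $J_l\sigma_g$ is the transpose of row $h$ of $P_l$ if $g$ is the class of $u_{l,h}$, and is zero otherwise.

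By Lemmas 1 and 2, $W_{l+1}\sigma_g$ is the uniquely determined coefficient of that class's activity in $z_{l+1}$. It therefore equals $\sum_{g'}w_{g'g}\sigma_{g'}$, where $w_{g'g}$ is the coefficient of that activity in the pre-activation of class $g'$. If $g'$ is a target class or an output, this coefficient is the target's weight, or zero when $g$ is not a target class. The claim follows by downward induction from $J_l=J_{l+1}W_{l+1}D_l$.

Let $\mathcal R$ be the span of the columns of all the matrices $F_l(x)$. If $w^TF_l\equiv0$, independence of gate products gives

$$\sum_{j\in C_{l,h}}w_j\,b_j^T\hat F_{l+1}=0 .$$

For $h\in H$ these functions are independent by Lemma 3, so $w$ vanishes on $C_{l,h}$. Hence $\sigma_h\in\mathcal R$ for every $h\in H$. Since $(P_l)_H$ has rank $p$ at generic $x$ by Lemma 2, the restriction of $J_l(x)$ to $\mathcal R$ is onto at generic $x$.

Consider the convex cone of operators on $\mathcal R$ generated by $F_l(x)J_l(x)ss^T$, with $s\in\mathcal R$. Suppose that it is not the whole space of operators. Then some non-zero $\Lambda:\mathcal R\to\mathcal R$ satisfies $s^T\Lambda F_lJ_ls\ge0$ for all $x$ and all $s\in\mathcal R$.

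Let $\Pi_{\mathcal R}$ be the orthogonal projection onto $\mathcal R$. Lemma 7 gives $\Lambda F_l=\Pi_{\mathcal R}J_l^TT(x)$ at generic $x$. Here $T\not\equiv0$, because the columns of $F_l$ span $\mathcal R$. Multiplying by the rows $\sigma_h^T$, for $h\in H$, gives (4). Then (5) yields

$$N_l\ge kN_{l+1}-2p^2\ge(k-2p)N_{l+1},$$

contradicting (9).

The cone therefore contains $-\Pi_{\mathcal R}$. After normalizing the coefficients, we obtain a pattern for which $\mathcal M_\pi\Pi_{\mathcal R}$ is a positive multiple of $\Pi_{\mathcal R}$. This proves Lemma 8.

*One distribution for all students.* Choose a compact set of good matrices $B$ with probability at least $1-\varepsilon$. Consider pairs $(\theta_0,B)$, where $B$ is in this set and $\theta_0$ is a student without side inputs of norm at most $R$.

Each pair either makes an error at some $x$, or has an unstable $\mathcal M_\pi$. Both conditions are open. Compactness gives a finite input set $X_0$ and finitely many patterns, such that every pair fitting $X_0$ has an unstable $\mathcal M_\pi$ among them. These pairs form a compact set. So there is $\beta>0$ such that, for each of them, some $\mathcal M_\pi$ remains unstable under every perturbation of norm at most $\beta$.

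Give each pattern its own $n$ groups of $m_l$ side inputs to its layer, where $n$ will be large. The input distribution is an equal mixture of the following components, all labelled by $f(x)$:

- the uniform distribution on $X_0$, with all side inputs zero;
- for each pattern, draw $i$ from $\rho$ and $\omega$ uniformly from the unit sphere in $\mathbb R^n$, then present $x_i$, with $\omega_as_i$ on group $a$ and zero on all other side inputs.

Take any zero-error network of norm at most $R$. Its main weights $\theta_0$ fit $X_0$, so we can choose a robustly unstable pattern $\pi$. Let $V_1,\dots,V_n$ be the side weights belonging to $\pi$, and put $V_\omega=\sum_a\omega_aV_a$. If $n>m_l^2$, there is a unit vector $\omega^0$ with $V_{\omega^0}=0$.

Reflecting $\omega$ in the hyperplane orthogonal to $\omega^0$ preserves the input distribution and all hidden activities. It reverses the error caused by any perturbation $\delta V_a=\omega^0_a\Delta$. Consequently, these perturbations form an invariant subspace of the linearization. On it, the linearization is a positive multiple of

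$$\Delta\ \mapsto\ -\sum_i\rho_i\,\mathbb E_\omega\!\Big[n(\omega\cdot\omega^0)^2\,(F_lJ_l)\big(z_l(x_i)+V_\omega s_i\big)\Big]\Delta\,s_is_i^T ,$$

where $F_lJ_l$ is regarded as a function of $z_l$.

This function is uniformly Lipschitz on our compact parameter set. Moreover,

$$\mathbb E\,n(\omega\cdot\omega^0)^2=1,\qquad \mathbb E\,n^2(\omega\cdot\omega^0)^4\le3,\qquad \mathbb E\|V_\omega\|^2\le R^2/n .$$

By the Cauchy–Schwarz inequality, the displayed operator differs from $\mathcal M_\pi$ by $O(n^{-1/2})$, uniformly over the networks considered. For large $n$ the difference is below $\beta$, and the operator is unstable.

*Almost every initial condition.* We finish with the standard centre-stable manifold argument [21,22]. An equilibrium of a smooth flow with an eigenvalue of positive real part has a neighbourhood in which all points whose forward orbits stay there lie on a submanifold of positive codimension.

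Finitely many such neighbourhoods cover the zero-error networks of norm at most $R$. A trajectory converging to one of these networks lies on one of the submanifolds at some integer time. The flow maps are local diffeomorphisms, so the corresponding initial conditions form a countable union of null sets. ∎
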